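# EXACT MOMENT MATCHING BY WRAPPED CAUCHY KERNEL DENSITY ESTIMATORS ON THE CIRCLE

Claude

*Autonomous unpublished manuscript*

**Abstract**

With one fixed concentration, the wrapped Cauchy (WC) kernel estimator of a non-uniform density has mean integrated squared error (MISE) of order at least $n^{-2/3}$. We keep the kernel, the centres and the equal weights, and give each observation its own concentration. If the density is bounded above and away from zero, then with high probability these concentrations can reproduce exactly the first $cn/\log n$ trigonometric moments of every polynomial density of at most that degree lying uniformly near the true one. The order $n/\log n$ is best possible. It follows that, at a positive density of Sobolev smoothness $\beta>1/2$, any estimator can be replaced by a WC estimator whose MISE is larger by at most $O((\log^3n/n)^{2\beta})$, and the power of $n$ is optimal. At a $C^\infty$ density, this loss can be made smaller than every power of $n$ if and only if the density has no zero. For positive $C^p$ densities we obtain asymptotic normality at the rate $n^{p/(2p+1)}$. Without positivity, a second construction attains Pinsker's bound for every $\beta>0$.

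*Key Words and Phrases:* Kernel density estimation, Circular data, Wrapped Cauchy kernel, Variable concentration, Trigonometric moments.

## 1. Introduction

Observations such as wind directions and times of day are points on a circle. Kernel estimation of their density was developed by Hall et al. (1987) and Di Marzio et al. (2011), among others.

Tsuruta and Sagae (2017a) studied the WC kernel. They obtained the MISE rate $n^{-2/3}$, slower than the rate $n^{-4/5}$ of the von Mises (VM) kernel, and asymptotic normality under undersmoothing. Tenreiro (2022) gave the correct leading constant; see also Ameijeiras-Alonso (2024). Faster rates on the circle have come from other kernels or from corrections of the estimate. Tsuruta and Sagae (2017b) used higher order kernels and nonnegative corrections of fourth order. Tsuruta (2026) used signed flat-top kernels, which reach $n^{-2\beta/(2\beta+1)}$ for every smoothness $\beta$.

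On the line, bandwidths attached to the observations go back to Breiman et al. (1977) and Abramson (1982). Jones et al. (1994) and Giné and Sang (2013) developed them into proper densities with bias of higher, but fixed, order. Hall and Minnotte (2002) reached arbitrary order by moving the observations. These methods remove finitely many terms of a bias expansion.

We change only the concentrations of the WC estimator, and we use them to solve about $n/\log n$ moment equations exactly (Theorem 1). At a positive density, the WC estimator can then imitate a consistent series estimator beyond every polynomial order. It inherits the MISE, including terms of order $1/n$ and smaller, and the limit law (Theorems 2 and 3). Theorem 4 treats all square-integrable densities, with no smoothness or positivity. Theorem 5 gives lower bounds for the remainders.

## 2. Properties of the MISE of the WC kernel estimator

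### 2.1. Definition

Functions are $2\pi$-periodic, and $|x|$ is the arc distance from $0$. Norms refer to $dx$ on one period, and $\|\cdot\|=\|\cdot\|_2$. The sample $\Theta_1,\dots,\Theta_n$ is i.i.d. with density $f\in L^2$. We write
$$\mu\chi=\int\chi f,\qquad \mu_n\chi=\frac1n\sum_j\chi(\Theta_j),\qquad \phi_k(g)=\int g(x)e^{ikx}dx .$$
The space of real trigonometric polynomials of degree at most $K$ is $\mathcal T_K$, and $S_K$ is the orthogonal projection onto it. The Sobolev ball $\mathcal S(\beta,Q)$ consists of the densities with $(2\pi)^{-1}\sum_k|k|^{2\beta}|\phi_k(f)|^2\le Q$. Positive constants $c,C$ may change from line to line.

**Definition 1** *(WC estimator)*
For $\boldsymbol\rho\in[0,1)^n$, let
$$\hat f_{\boldsymbol\rho}(\theta)=\frac1n\sum_{j=1}^nK_{\rho_j}(\theta-\Theta_j),\qquad K_\rho(\theta)=\frac1{2\pi}\frac{1-\rho^2}{1+\rho^2-2\rho\cos\theta}.$$
We also write $P_t=K_{e^{-t}}$, so that $\phi_k(P_t)=e^{-t|k|}$.

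**Definition 2** *(Pilot)*
A pilot $\tilde f$ is any estimator with values in $L^2$, and $\mathrm{MISE}[\tilde f]=\mathrm E\|\tilde f-f\|^2$. It may take negative values and may use the same sample.

### 2.2. Theoretical properties

If all $\rho_j$ equal a nonrandom $\rho$, Parseval's identity gives
$$\mathrm{MISE}=\frac1{2\pi}\sum_k\Big\{(1-\rho^{|k|})^2|\phi_k(f)|^2+\frac{\rho^{2|k|}(1-|\phi_k(f)|^2)}n\Big\}.\tag{1}$$
For non-uniform $f$ with $f'\in L^2$ and $\rho\to1$, this is asymptotic to $(1-\rho)^2\|f'\|^2+\{2\pi n(1-\rho)\}^{-1}$ (Tenreiro (2022)). Thus the bias involves $f'$, where Theorem 2 of Tsuruta and Sagae (2017a) has $f''$. Their rate is correct. It cannot be improved with a common $\rho$, since one nonzero $\phi_k(f)$ with $k\ne0$ already makes the bias term at least $c(1-\rho)^2$.

We shall use three elementary bounds:
$$K_\rho\ge\frac{1-\rho}{4\pi},\qquad |(\log K_\rho)'(x)|\le\frac2{|x|},\qquad P_t(x)\le\frac{Ct}{t^2+|x|^2}\quad(0<t\le4).\tag{2}$$
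The second implies $|(\log\hat f_{\boldsymbol\rho})'|\le2/d$ at any point whose distance from the sample is at least $d$.

## 3. Properties of the WC kernel with individual concentrations

**Theorem 1** *(Exact moment matching)*
*Suppose that $0<m\le f\le M$.*

*(a) There are $c,C>0$, depending only on $m$ and $M$, such that for $n\ge2$ and $1\le N\le K\le cn/\log n$ the following holds with probability at least $1-e^{-cn/K}$. For every $g\in\mathcal T_N$ with $\int g=1$ and $\|g-f\|_\infty\le m/8$, there is $\boldsymbol\rho\in[0,e^{-c/N}]^n$ with*
$$\phi_k(\hat f_{\boldsymbol\rho})=\phi_k(g)\quad(|k|\le K),\qquad\|\hat f_{\boldsymbol\rho}-g\|_\infty\le CNe^{-cK/N}.\tag{3}$$

*(b) Let $f$ be continuous, $\varepsilon>0$ and $K\log n/n\to\infty$. With probability tending to one, there is $g\in\mathcal T_K$ with $\int g=1$ and $\|g-f\|_\infty\le\varepsilon$ for which no $\boldsymbol\rho\in[0,1)^n$ solves the equations in (3).*

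The proof is in Appendix-A. We now turn this result into an estimator that requires no knowledge of $f$, $m$ or $M$.

**Definition 3** *(Matched WC estimator)*
Let $\bar f$ be the WC estimator with common concentration $\exp(-n^{-1/4})$, and put
$$\mathcal G=\Big\{g\in\mathcal T_N:\ \int g=1,\ \|g-\bar f\|_\infty\le\tfrac1{16}\min\bar f\Big\}.$$
Let $g^*$ be the $L^2$ projection of the pilot onto $\mathcal G$, with $g^*=1/(2\pi)$ if $\mathcal G$ is empty. The estimator $\hat f$ is $\hat f_{\boldsymbol\rho}$ at a measurable minimizer of $\|\hat f_{\boldsymbol\rho}-g^*\|_\infty$ over $[0,1-1/n]^n$.

**Theorem 2** *(MISE at a positive density)*
*Let $f$ be continuous and strictly positive. Let $N=N_n$ satisfy $1\le N\le n/\log^3n$ and $\|S_Nf-f\|_\infty\to0$. There is $c>0$ such that, for all large $n$ and every pilot,*
$$\mathrm{MISE}[\hat f]\le\mathrm{MISE}[S_N\tilde f]+e^{-c\sqrt{n/N}}\le\mathrm{MISE}[\tilde f]+\|f-S_Nf\|^2+e^{-c\sqrt{n/N}}.\tag{4}$$
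*If also $\tilde f\in\mathcal T_N$, $\int\tilde f=1$ and $\|\tilde f-f\|_\infty\to0$ in probability, then $\|\hat f-\tilde f\|_\infty\le e^{-c\sqrt{n/N}}$ with probability tending to one.*

The proof is in Appendix-B. Take $N=\lfloor n/\log^3n\rfloor$. For a positive $f\in\mathcal S(\beta,Q)$ with $\beta>1/2$, (4) gives
$$\mathrm{MISE}[\hat f]\le\mathrm{MISE}[\tilde f]+O\big((\log^3n/n)^{2\beta}\big).\tag{5}$$
For a positive $f\in C^\infty$, the remainder is $O(n^{-A})$ for every $A$. For a positive analytic $f$, the choice $N=\lfloor n^{1/3}\rfloor$ makes it $O(e^{-cn^{1/3}})$.

Let $F_K$ be the Fejér kernel, with $\phi_k(F_K)=(1-|k|/K)_+$, and let $V_J=2F_{2J}-F_J$.

**Theorem 3** *(Asymptotic normality)*
*Let $f\in C^p$ be strictly positive, where $p\ge1$ is an integer. Take $J\asymp n^{1/(2p+1)}$, the pilot $n^{-1}\sum_jV_J(\cdot-\Theta_j)$ and $N=\lfloor n/\log^3n\rfloor$. Then, for each $\theta$,*
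$$\sqrt{n/J}\,\{\hat f(\theta)-f(\theta)\}\xrightarrow{d}\mathrm N\Big(0,\frac{4f(\theta)}{3\pi}\Big).$$

The proof is in Appendix-C. For $p=2$ the rate is $n^{2/5}$, compared with $o(n^{1/3})$ in Theorem 3 of Tsuruta and Sagae (2017a).

Densities with zeros need another construction. It uses the theorem of Tijdeman (1980): if $p_{jl}\ge0$ and $\sum_lp_{jl}=1$ for each $j$, then there are indices $l(j)$ with
$$\Big|\sum_{j\le i}(\mathbf 1\{l(j)=l\}-p_{jl})\Big|<1\quad\text{for all }i,l.\tag{6}$$

**Definition 4** *(Rounded WC estimator)*
Let $n\ge4$, $0<\tau\le n^{-1/2}$ and $t_l=2^l\tau$ for $0\le l\le L$, where $1\le t_L<2$. Order the sample in $[0,2\pi)$. Let $\mathcal C$ be the convex set of functions $n^{-1}\sum_{j,l}p_{jl}P_{t_l}(\cdot-\Theta_j)$, with $p$ as above. Project the pilot onto $\mathcal C$ in $L^2$, and round the resulting $p$ by (6). The estimator $\check f$ is the WC estimator with $\rho_j=\exp(-t_{l(j)})$.

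**Theorem 4** *(MISE at an arbitrary density)*
*There is an absolute constant $C$ such that, for every density $f\in L^2$ and every pilot,*
$$\mathrm{MISE}[\check f]^{1/2}\le\mathrm{MISE}[\tilde f]^{1/2}+C\Big(\|f-P_\tau*f\|+\frac1{n\tau}\Big).\tag{7}$$
*On $\mathcal S(\beta,Q)$, with $\beta>0$, $\alpha=\min(\beta,1)$ and $\tau=n^{-1/(1+\alpha)}$, the last term is at most $C(1+\sqrt Q)\,n^{-\alpha/(1+\alpha)}$.*

The proof is in Appendix-D. Since the constant pilot $\tilde f\equiv f$ is allowed, any MISE remainder valid for all pilots is at least
$$e_n(f)=\mathrm E\inf_{\boldsymbol\rho\in[0,1)^n}\|\hat f_{\boldsymbol\rho}-f\|^2 .$$

**Theorem 5** *(Lower bounds)*
*The following hold for all large $n$.*

*(a) For $\beta>1/2$ and $Q>0$, $\ \sup\{e_n(f):f\in\mathcal S(\beta,Q),\ f\ge1/(4\pi)\}\ge c(n\log n)^{-2\beta}$.*

*(b) If $f$ is Lipschitz and has a zero, then $e_n(f)\ge cn^{-3/2}$. If $f$ vanishes on a set of positive measure, then $e_n(f)\ge c/n$.*

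*(c) For $\beta>0$ and $Q\ge Q_0(\beta)$, $\ \sup\{e_n(f):f\in\mathcal S(\beta,Q)\}\ge cn^{-2\alpha/(1+\alpha)}$.*

The proof is in Appendix-E. By (a), the remainder in (5) is optimal up to logarithms. By (b), a remainder smaller than every power of $n$ is possible at a $C^\infty$ density exactly when it has no zero. By (c), the order in Theorem 4 is exact on large Sobolev balls.

## 4. Examples

**Example-A** (VM kernel). Let $f$ be positive with $f''$ continuous, and use a VM kernel estimator with any concentration selector as the pilot. By (5), the MISE of $\hat f$ exceeds that of the VM estimator by at most $O(n^{-4}\log^{12}n)$.

**Example-B** (Polynomial densities). Let $f\in\mathcal T_d$ be positive, for instance a positive cardioid density. Use the empirical Fourier series of degree $N=d$ as the pilot. Then (4) gives
$$\mathrm{MISE}[\hat f]\le\frac1{\pi n}\sum_{k=1}^d(1-|\phi_k(f)|^2)+e^{-c\sqrt n}.$$
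The WC estimator therefore keeps both the parametric rate and the constant of the pilot.

**Example-C** (Sobolev balls). Multiply the empirical moments by $\lambda_k=(1-|k/J|^\beta)_+$, where $J^{2\beta+1}=\pi Qn(\beta+1)(2\beta+1)/\beta$. On $\mathcal S(\beta,Q)$, this pilot has MISE at most $QJ^{-2\beta}+(2\pi n)^{-1}\sum_k\lambda_k^2$. Since $\alpha/(1+\alpha)>\beta/(2\beta+1)$, Theorem 4 yields, for every $\beta>0$,
$$\sup_{f\in\mathcal S(\beta,Q)}\mathrm{MISE}[\check f]\le(1+o(1))\,\{(2\beta+1)Q\}^{\frac1{2\beta+1}}\Big\{\frac\beta{\pi(\beta+1)n}\Big\}^{\frac{2\beta}{2\beta+1}}.$$
This is Pinsker's bound; see Efromovich and Pinsker (1982). No positivity is needed. In particular, $\beta=2$ improves $n^{-2/3}$ to $n^{-4/5}$ under the smoothness assumption of Tsuruta and Sagae (2017a).

## 5. Conclusion

The rate $n^{-2/3}$ comes from the use of a common concentration. With individual concentrations, the WC estimator matches the order $n/\log n$ of moments exactly at positive densities, and it attains Pinsker's bound even when zeros are allowed.

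A logarithmic gap remains between (5) and Theorem 5(a). The minimization in Definition 3 is not convex, and we make no claim about its computational cost. We have not studied small samples numerically.

## 6. Appendix

We use Bernstein's inequality for polynomials, Jackson's theorem and the Hardy–Littlewood maximal theorem, all as in Zygmund (2002).

### 6.1. Appendix-A

Let $\Lambda$ be the Fourier multiplier $|k|$. For $\chi\in\mathcal T_K$ and $p\in\{1,\infty\}$,
$$\|\chi'\|_p\le K\|\chi\|_p,\qquad\|\Lambda\chi\|_p\le2K\|\chi\|_p,\qquad\|\chi'\|_1\le C\log(2K)\|\Lambda\chi\|_1.\tag{8}$$
The first is Bernstein's inequality. The second follows from $\Lambda\chi=K(\chi-F_K*\chi)$. The third holds because $\chi'$ is the convolution of $\Lambda\chi$ with $-\pi^{-1}\sum_{k=1}^K\sin kx$, whose $L^1$ norm is $O(\log 2K)$.

For a measure $\nu$ with masses $\nu_j\ge0$ at the $\Theta_j$, and for $z\in\mathbb R^n$, write $\nu(z\chi)=\sum_j\nu_jz_j\chi(\Theta_j)$. The next lemma is the usual route from sampling inequalities to quadrature; see Mhaskar et al. (2001).

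**Lemma 1.** *Divide the circle into arcs $I$ of equal length $\delta\le1/(2K)$. Suppose that $a'\delta\le\nu(I)\le b'\delta$ for all $I$, with $a'>0$. Then*
$$\tfrac12a'\|\chi\|_1\le\nu|\chi|\le\tfrac32b'\|\chi\|_1\qquad(\chi\in\mathcal T_K).$$
*Every linear functional $\lambda$ on a subspace of $\mathcal T_K$ with $|\lambda\chi|\le r\|\chi\|_1$ has the form $\lambda\chi=\nu(z\chi)$, with $\|z\|_\infty\le2r/a'$.*

PROOF. On $I$, the function $|\chi|$ differs from its average by at most $\int_I|\chi'|$. Sum over $I$ and use $\delta\|\chi'\|_1\le\|\chi\|_1/2$. For the last claim, embed the subspace in $\ell^1_n$ by $\chi\mapsto(\nu_j\chi(\Theta_j))_j$ and apply the Hahn–Banach theorem. ∎

PROOF OF THEOREM 1(a). Put $a=m/8$ and $b=M$. Divide $[0,2\pi)$ into $D=\lceil8\pi b^2K/a^2\rceil$ intervals of equal length $\delta$, so that $K\delta\le a^2/(4b^2)$. Consider the event
$$\mu_n(I)\ge\mu(I)-a\delta\quad\text{for all }I.\tag{9}$$
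By Chernoff's bound, it fails with probability at most $D\exp\{-na^2\delta/(2b)\}$. This is at most $e^{-cn/K}$ when $K\le cn/\log n$ and $c$ is small. The rest of the proof is deterministic on (9).

Fix $g$ as in the theorem. Let $t=\kappa/N$, where $\kappa=\kappa(m,M)$ is so small that (8) gives
$$\|e^{t\Lambda}g-g\|_\infty\le(e^{2\kappa}-1)\|g\|_\infty\le m/8 .$$
Then $q=e^{t\Lambda}g-m/2$ satisfies $f-3m/4\le q\le f-m/4$. Hence
$$a\le q\le b,\qquad\mu_n(I)\ge\int_Iq+a\delta .$$

*Step 1: fractional weights.* For $\Theta_j\in I$, put $w_j^0=\int_Iq/\mu_n(I)$, which is at most $b/(a+b)$. The measure $\nu_0$ with masses $w_j^0/n$ has $\nu_0(I)=\int_Iq$. Therefore
$$\Big|\int q\chi-\nu_0\chi\Big|\le b\delta\|\chi'\|_1\le b\delta K\|\chi\|_1\qquad(\chi\in\mathcal T_K).$$
Lemma 1 writes this functional as $\nu_0(z\chi)$, with $\|z\|_\infty\le a/(2b)$. The weights $w_j=w_j^0(1+z_j)$ lie in $[0,1]$ and satisfy
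$$\frac1n\sum_jw_j\chi(\Theta_j)=\int q\chi\quad(\chi\in\mathcal T_K),\qquad\frac{a\delta}2\le\frac1n\sum_{\Theta_j\in I}w_j\le\frac{3b\delta}2 .$$

*Step 2: rounding.* Order the sample, and put
$$\epsilon_j=\lfloor w_1+\dots+w_j\rfloor-\lfloor w_1+\dots+w_{j-1}\rfloor\in\{0,1\}.$$
All partial sums of $w_j-\epsilon_j$ lie in $[0,1)$. Let $\nu$ have masses $\epsilon_j/n$. For small $c$ we have $1/n\le a\delta/4$, so
$$a\delta/4\le\nu(I)\le2b\delta.\tag{10}$$
Let $\mathcal T_K^0$ be the polynomials in $\mathcal T_K$ with mean zero. On linear functionals on this space, use the norm $\|\lambda\|_*=\sup\{|\lambda\chi|:\|\Lambda\chi\|_1\le1\}$. For $\chi\in\mathcal T_K^0$, summation by parts gives
$$\Big|\nu\chi-\int q\chi\Big|\le\frac{\|\chi\|_\infty+\|\chi'\|_1}n\le\frac2n\|\chi'\|_1 .$$
By (8), the functional $\lambda_0\chi=\nu\chi-\int q\chi$ has $\|\lambda_0\|_*\le C\log n/n$.

*Step 3: exact correction.* For $s\in\mathbb R^n$, define
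$$\Gamma_s\chi=\frac1n\sum_j\epsilon_j(e^{-s_j\Lambda}\chi)(\Theta_j)=\nu\chi-\nu(s\Lambda\chi)+R_s\chi,$$
where
$$R_s\chi=\sum_{\ell\ge2}\frac{(-1)^\ell}{\ell!}\nu(s^\ell\Lambda^\ell\chi).$$
Put $r=16\|\lambda_0\|_*/a$. Then $rK\le CK\log n/n$. By reducing $c$, we may assume that $r\le t/2$ and $3b(e^{2rK}-1)\le a/16$. If $\|s\|_\infty,\|s'\|_\infty\le r$, then (8), (10) and Lemma 1 give
$$\|R_s-R_{s'}\|_*\le3b\sum_{\ell\ge2}\frac{(2rK)^{\ell-1}}{(\ell-1)!}\|s-s'\|_\infty\le\frac a{16}\|s-s'\|_\infty.\tag{11}$$
Since $\Lambda$ is a bijection of $\mathcal T_K^0$, Lemma 1 also writes any functional $\lambda$ as $\chi\mapsto\nu(z\Lambda\chi)$, with $\|z\|_\infty\le8\|\lambda\|_*/a$.

We now iterate, as in Graves (1950). Start from $s^{(0)}=0$. Given $s^{(i)}$, put $\lambda_i\chi=\Gamma_{s^{(i)}}\chi-\int q\chi$. Choose $z^{(i)}$ representing $\lambda_i$ as above, and set $s^{(i+1)}=s^{(i)}+z^{(i)}$. Then
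$$\lambda_{i+1}=R_{s^{(i+1)}}-R_{s^{(i)}}.$$
Induction with (11) gives $\|\lambda_i\|_*\le2^{-i}\|\lambda_0\|_*$ and $\|s^{(i)}\|_\infty\le r(1-2^{-i})$. The iterates converge to some $s$ with $\|s\|_\infty\le t/2$ and $\Gamma_s\chi=\int q\chi$ on $\mathcal T_K^0$.

*Step 4: the concentrations.* Set $\rho_j=\epsilon_je^{-t-s_j}$, so that $\rho_j\le e^{-\kappa/(2N)}$. For $\chi\in\mathcal T_K^0$,
$$\int\chi\hat f_{\boldsymbol\rho}=\Gamma_s(e^{-t\Lambda}\chi)=\int q\,e^{-t\Lambda}\chi=\int g\chi .$$
Both functions integrate to one, so the equations in (3) hold. Finally,
$$\|\hat f_{\boldsymbol\rho}-g\|_\infty\le\frac1\pi\sum_{k>K}e^{-kt/2}\le\frac2{\pi t}e^{-Kt/2}.\qquad∎$$

PROOF OF THEOREM 1(b). The largest spacing of a uniform sample on $[0,1]$ is asymptotic to $\log n/n$ in probability. Hence, with probability tending to one, some arc $(x_0-\delta,x_0+\delta)$ with $\delta=\log n/(4Mn)$ contains no observation. Note that $K\delta\to\infty$. Put
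$$k_0=\lfloor K/2\rfloor,\qquad x_1=x_0+\pi/k_0,\qquad g(x)=F_K*f(x)+\tfrac\varepsilon2\cos k_0(x-x_0).$$
This $g$ has the required properties for large $n$. Suppose that its moments are matched by $\hat f_{\boldsymbol\rho}$. Then $u=F_K*\hat f_{\boldsymbol\rho}=F_K*g$ satisfies
$$\|u\|_\infty\le M+\varepsilon,\qquad u(x_0)-u(x_1)\ge\varepsilon/2-o(1).$$

On the other hand, for $|y|\le\delta/4$, (2) gives
$$|\hat f_{\boldsymbol\rho}(x_1-y)-\hat f_{\boldsymbol\rho}(x_0-y)|\le\frac C{K\delta}\hat f_{\boldsymbol\rho}(x_0-y).$$
Since $F_K\ge cK$ on $|y|\le1/K$, every arc of length $1/K$ has $\hat f_{\boldsymbol\rho}$-mass at most $C\|u\|_\infty/K$. Together with $F_K(y)\le C/(K|y|^2)$, this shows that the range $|y|>\delta/4$ contributes at most $C\|u\|_\infty/(K\delta)$ to either convolution. Thus $|u(x_0)-u(x_1)|\le C\|u\|_\infty/(K\delta)\to0$, a contradiction. ∎

### 6.2. Appendix-B

PROOF OF THEOREM 2. Let $m=\min f$ and $W(x)=(\mu_n-\mu)((0,x])$. Integration by parts gives $\|\bar f-\mathrm E\bar f\|_\infty\le Cn^{1/4}\|W\|_\infty$, and $\mathrm E\bar f\to f$ uniformly. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\|\bar f-f\|_\infty\le m/40$ outside an event of probability $Ce^{-c\sqrt n}$. When this bound holds, every $g\in\mathcal T_N$ with $\int g=1$ satisfies
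$$\|g-f\|_\infty\le m/40\ \Longrightarrow\ g\in\mathcal G\ \Longrightarrow\ \|g-f\|_\infty\le m/8.\tag{12}$$
In particular, $S_Nf\in\mathcal G$ for large $n$.

Because $\mathcal G\subset\mathcal T_N$, the function $g^*$ is also the projection of $S_N\tilde f$ onto $\mathcal G$. Projection onto a closed convex set is a contraction, so $\|g^*-S_Nf\|\le\|S_N\tilde f-S_Nf\|$. Squaring and adding $\|f-S_Nf\|^2$ gives
$$\|g^*-f\|^2\le\|S_N\tilde f-f\|^2\le\|\tilde f-f\|^2+\|f-S_Nf\|^2.\tag{13}$$

Apply Theorem 1(a) with $K=\lceil\sqrt{nN}\rceil=o(n/\log n)$. Its conclusion holds simultaneously for all $g$, so it applies to the random function $g^*$. Its concentrations are at most $1-1/n$ for large $n$. Hence, outside an event of probability $Ce^{-c\sqrt{n/N}}$, both (13) and
$$\|\hat f-g^*\|_\infty\le CNe^{-c\sqrt{n/N}}$$
hold, and $\|g^*-f\|$ is bounded by (12). On the exceptional event, use $\|\hat f\|_\infty\le n$. Since $\sqrt{n/N}\ge\log^{3/2}n$, powers of $n$ can be absorbed by reducing $c$. This proves (4).

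Under the additional assumptions, (12) gives $g^*=\tilde f$ with probability tending to one. This proves the last assertion. ∎

### 6.3. Appendix-C

PROOF OF THEOREM 3. The kernel $V_J$ reproduces $\mathcal T_J$ and has $\|V_J\|_1\le3$. By Jackson's theorem, $\|\mathrm E\tilde f-f\|_\infty=o(J^{-p})=o(\sqrt{J/n})$. Summing over the Fourier coefficients gives $\mathrm E\|\tilde f-\mathrm E\tilde f\|_\infty\le CJ/\sqrt n\to0$. The Fourier series of a $C^1$ function converges uniformly. Theorem 2 therefore gives $\|\hat f-\tilde f\|_\infty=o_P(n^{-1})$.

We have $\|V_J\|^2\sim4J/(3\pi)$ and $|V_J(x)|\le C\min\{J,(J|x|^2)^{-1}\}$. It follows that $(n/J)\mathrm{Var}\,\tilde f(\theta)\to4f(\theta)/(3\pi)$. The normalized summands are bounded by $C\sqrt{J/n}\to0$, so Lindeberg's theorem applies. ∎

### 6.4. Appendix-D

All constants in this subsection are absolute.

**Lemma 2.** *There is a random variable $\Xi\ge0$ with $\mathrm E\Xi^2\le C/n^2$ such that, for all Lipschitz $\chi$,*
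$$|(\mu_n-\mu)\chi|\le\tfrac18\mu|\chi|+\Xi\|\chi'\|.$$

PROOF. Extend $W$ periodically. Put $F(x)=\int_0^xf$ and
$$W^*(x)=\inf_{y\in\mathbb R}\{W(y)+|F(y)-F(x)|/8\}.$$
Then $W^*$ is periodic and absolutely continuous, with $|(W^*)'|\le f/8$. Since
$$(\mu_n-\mu)\chi=\int(W^*)'\chi-\int(W-W^*)\chi',$$
we may take $\Xi=\|W-W^*\|$.

Fix $x$. By periodicity, the infimum may be restricted to $y\in[x-2\pi,x+2\pi]$. Apply the probability transform on each side of $x$. This bounds $W(x)-W^*(x)\ge0$ by the larger of two variables distributed as $\sup_{v\in[0,1]}\{|U_n(v)-v|-v/8\}$, where $U_n$ is the uniform empirical distribution function. By monotonicity of $U_n$, $n$ times this supremum is at most
$$2+\max_{1\le i\le n}(|B_i-i|-i/8)_+,\qquad B_i=nU_n(i/n).$$
Finally, $\mathrm E(|B_i-i|-i/8)_+^2\le Ci^{-6}\mathrm E|B_i-i|^8\le Ci^{-2}$, which is summable. Integrate over $x$. ∎

PROOF OF THEOREM 4. Put $\sigma=1/(n\tau)$, $g=P_\tau*f$ and $B=\|f-g\|$. The inequality $ve^{-v}\le1-e^{-v}$ gives $\tau\|g'\|\le B$. Let $\Pi$ be the projection onto $\mathcal C$, and put $\Delta=\|f-\Pi f\|$.

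By (6) and summation by parts,
$$\|\check f-\Pi\tilde f\|_\infty\le\frac1n\sum_l(\|P_{t_l}\|_\infty+\|P_{t_l}'\|_1)\le C\sigma .$$
Also $\|\Pi\tilde f-f\|\le\|\tilde f-f\|+\Delta$. It therefore suffices to prove $\mathrm E\Delta^2\le C(B^2+\sigma^2)$.

*Step 1: duality.* Suppose $\Delta>0$, and put
$$u=(f-\Pi f)/\Delta,\qquad u_l=P_{t_l}*u,\qquad G=\max_{0\le l\le L}u_l-u_0\ge0 .$$
The maximal theorem gives $\|G\|\le C$. Moreover, $\|G'\|\le\sum_l\|u_l'\|\le2/\tau$. The function $\Pi f$ maximizes $\int uh$ over $h\in\mathcal C$, and the maximum is $\mu_n(u_0+G)$. Using $\mu(u-u_0)\le B$ and Lemma 2 for $G$, we get
$$\Delta=\mu u-\mu_n(u_0+G)\le B+(\mu-\mu_n)u_0-\tfrac78\mu G+2\Xi/\tau.\tag{14}$$

For $1\le l\le L$, let $\psi_l=u_{l-1}-u_l$ and $H_l=P_{t_{l-1}}+P_{t_l}$. The semigroup property gives the telescoping identity
$$u_0=\psi_1+\sum_{l=1}^LH_l*\psi_l+P_{2t_L}*u .$$
With $Z_l=H_l*(\mu-\mu_n)$ and $Z_0=P_{2t_L}*(\mu-\mu_n)$, it follows that
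$$(\mu-\mu_n)u_0\le(\mu-\mu_n)\psi_1+\sum_{l=1}^L\int|Z_l||\psi_l|+\|Z_0\|.\tag{15}$$
Here $\mathrm E\|Z_0\|^2\le C/n\le C\sigma^2$. We also have
$$\sum_l\|\psi_l\|^2\le1,\qquad|\psi_l|\le2G+(u_0-u_{l-1})+(u_0-u_l).\tag{16}$$
Since $\mu(u_0-u_1)\le B$ and $\|\psi_1'\|\le1/\tau$, Lemma 2 gives
$$(\mu-\mu_n)\psi_1\le\tfrac14\mu G+B+\Xi/\tau.\tag{17}$$

*Step 2: envelopes.* Define
$$y_l=\frac g{nt_l\sigma^2},\qquad\omega_l=\frac\sigma8\min(y_l^2,y_l^{7/8})\qquad(1\le l\le L).$$
At each point, the $y_l$ form a geometric sequence with ratio $1/2$. Hence, almost everywhere,
$$\sum_l\omega_l\le\frac g8,\qquad\sum_lt_l|\omega_l'|\le\frac\tau4|g'|\sum_l\min(y_l,y_l^{-1/8})\le C\tau|g'|.$$
Let $u^c$ be the conjugate function of $u$, and put $\Psi=\sup_{s>0}|P_s*u^c|$, so that $\|\Psi\|\le C$. Since $\partial_sP_s*u=-\partial_xP_s*u^c$, integration by parts gives, for $i\le l$,
$$\int\omega_l(u_0-u_i)=-\int_\tau^{t_i}\!\!\int\omega_l'\,(P_s*u^c)\,dx\,ds\le t_l\int|\omega_l'|\Psi .$$
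By (16),
$$\sum_l\int\omega_l|\psi_l|\le\tfrac14\int gG+C\tau\|g'\|\le\tfrac14\mu G+CB .$$
Put $Y^2=\sum_l\|(|Z_l|-\omega_l)_+\|^2$. By the Cauchy–Schwarz inequality and (16), the sum in (15) is at most $\frac14\mu G+CB+Y$. Combine this with (14) and (17). The total coefficient of $\mu G$ is negative, so
$$\Delta\le CB+3\Xi/\tau+\|Z_0\|+Y.\tag{18}$$

*Step 3: the bound for $Y$.* By (2), $\|H_l\|_\infty+\|H_l\|^2\le C/t_l$ and $\sum_lH_l(z)^2\le C/|z|^2$. Consequently $\mathrm EZ_l(x)^2\le C\sigma^2y_l(x)+d_l(x)$, where
$$d_l(x)=\frac1n\int H_l(x-z)^2\{(g(z)-2g(x))_++|f(z)-g(z)|\}\,dz .$$
The following estimate is in the spirit of Mironescu (2015). Let $\mathcal M$ be the uncentred maximal function of $g'$. If $g(z)>2g(x)$, then $g(z)/2\le|x-z|\,\mathcal M(z)$. Thus
$$\int\frac{(g(z)-2g(x))_+}{|x-z|^2}\,dx\le4\mathcal M(z),$$
and therefore
$$\sum_l\int d_l\le\frac Cn\|g'\|+C\sigma\|f-g\|_1\le C\sigma B.\tag{19}$$

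Fix $x$ and $l$. If $d_l\ge\sigma^2y_l$, then $\mathrm EZ_l^2\le Cd_l$. If $d_l<\sigma^2y_l$, then $\mathrm EZ_l^2\le C\sigma^2y_l$. Suppose in this second case that also $y_l>1$. The centred summands of $Z_l$ are bounded by $C\sigma$, so Rosenthal's inequality gives $\mathrm EZ_l^6\le C\sigma^6y_l^3$. Then
$$\mathrm E(|Z_l|-\omega_l)_+^2\le\omega_l^{-4}\,\mathrm EZ_l^6\le C\sigma^2y_l^{-1/2}.$$
In all cases,
$$\mathrm E(|Z_l|-\omega_l)_+^2\le Cd_l+C\sigma^2\min(y_l,y_l^{-1/2}).$$
Summing over $l$, integrating and using (19) gives $\mathrm EY^2\le C(\sigma B+\sigma^2)$. With (18) and Lemma 2, this proves (7).

The statement for $\mathcal S(\beta,Q)$ follows from $1-e^{-\tau|k|}\le\tau^\alpha|k|^\beta$. ∎

### 6.5. Appendix-E

PROOF OF THEOREM 5(a). Let $J=\lceil An\log n\rceil$ and $\gamma=\sqrt{Q/\pi}\,J^{-\beta-1/2}$. For $\eta\in\{-1,1\}^J$, put
$$f_\eta(x)=\frac1{2\pi}+\gamma\sum_{k=1}^J\eta_k\cos kx .$$
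For large $n$, these densities belong to $\mathcal S(\beta,Q)$ and exceed $1/(4\pi)$.

The $k$th cosine coefficient of a WC estimator is $(\pi n)^{-1}\sum_j\mathrm{Re}\,a_j^k$, where $a_j=\rho_je^{i\Theta_j}$. Moving each $a_j$ to a $(\gamma/J)$-net of the unit disc changes each of the first $J$ coefficients by less than $\gamma/2$. For large $n$ there are at most $\exp(C_1n\log n)$ net configurations, with $C_1$ independent of $A$. Each gives a vector of $J$ coefficient signs.

By Hoeffding's inequality, a fraction at most $e^{-J/8}$ of the $\eta$ differ from a given sign vector in fewer than $J/4$ places. For $A>8C_1$, some $\eta$ therefore differs from all these vectors in at least $J/4$ places. For this $\eta$, every sample and every $\boldsymbol\rho$,
$$\|\hat f_{\boldsymbol\rho}-f_\eta\|^2\ge\pi\gamma^2J/16=QJ^{-2\beta}/16.\qquad∎$$

PROOF OF THEOREM 5(b). Put $s=n^{-1}\sum_j(1-\rho_j)$ and $T=(\mu_n-\mu)\cos$. Then $|T|\le2$ and $\mathrm ET^2=c/n$ with $c>0$. Comparing the first cosine moments gives
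$$|T|\le s+\sqrt\pi\,\|\hat f_{\boldsymbol\rho}-f\|.$$
By (2), $\hat f_{\boldsymbol\rho}\ge s/(4\pi)$ everywhere.

If $f$ vanishes on a set of positive measure, then $\|\hat f_{\boldsymbol\rho}-f\|\ge cs$. Hence $\|\hat f_{\boldsymbol\rho}-f\|^2\ge cT^2$.

If $f$ is Lipschitz with a zero, then $f\le s/(8\pi)$ on an arc of length $cs$. Hence $\|\hat f_{\boldsymbol\rho}-f\|\ge cs^{3/2}$, and so $\|\hat f_{\boldsymbol\rho}-f\|^2\ge c|T|^3$.

Both bounds are uniform in $\boldsymbol\rho$. Take expectations and use $\mathrm E|T|^3\ge(\mathrm ET^2)^{3/2}$. ∎

PROOF OF THEOREM 5(c). Let $f_0$ be a smooth density vanishing on $[0,\pi]$. For $\beta\ge1$, apply (b) to $f_0$.

For $\beta<1$, take a smooth $b$ supported in $[0,\pi]$, with $0\le b\le1$ and $b=1$ on $[1,2]$. Put $J=\lceil24\pi n^{1/(1+\beta)}\rceil$, $\gamma=J^{-\beta}$ and
$$f(x)=(1-\kappa)f_0(x)+\gamma b(x)(1+\cos Jx),$$
where $\kappa=O(\gamma)$ makes the integral one. The Sobolev norm of $f$ is bounded uniformly in $n$.

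The interval $[1,2]$ contains at least $cJ$ disjoint arcs of length $6\pi/J$. Each is free of observations with probability at least $1-12\pi n\gamma/J\ge1/2$. On the middle third of such an empty arc, (2) gives $\max\hat f_{\boldsymbol\rho}\le e^2\min\hat f_{\boldsymbol\rho}$, while $f$ runs through a full period of $\gamma(1+\cos Jx)$.

If $\min\hat f_{\boldsymbol\rho}\le\gamma/(2e^2)$ there, the error is at least $\gamma/2$ wherever $f\ge\gamma$. Otherwise it is at least $\gamma/(4e^2)$ wherever $f\le\gamma/(4e^2)$. Each empty arc thus contributes at least $c\gamma^2/J$ to the squared error, for every $\boldsymbol\rho$. Summing gives $e_n(f)\ge c\gamma^2\ge cn^{-2\beta/(1+\beta)}$. ∎
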